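# A uniform Bernstein-type inequality for arbitrary families of quadratic forms of Gaussian variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bechar's inequality controls the upper tail of a Gaussian quadratic form through its variance and its largest positive eigenvalue. We determine, up to universal constants, the cost of making it hold simultaneously over an arbitrary family of forms, for every signal and noise level. The cost is the squared Gaussian width of the unit normals of the family. Over a linear space of dimension $m$, the inequality keeps its original constants, with $\sqrt x$ replaced by $\sqrt x+5\sqrt m$. We give applications to continuous families of linear estimators and to Gram matrices with arbitrarily dependent Gaussian entries.

## A uniform inequality for quadratic forms of Gaussian variables

Selecting an estimator by penalization requires deviation bounds that hold for all candidates at once. For linear estimators in Gaussian noise, the quantities to be bounded are *forms*
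$$T(z)=z^TAz+b^Tz+c,\qquad z\sim\gamma=N(0,I_p),\quad A=A^T .$$
Put $\sigma^2(T)=\operatorname{Var}T=2\|A\|_F^2+|b|^2$ and $s^+(T)=\max\{\lambda_{\max}(A),0\}$. Bechar [3], extending an inequality of Laurent and Massart [10], proved that
$$\mathbb P\big[T>\beta_x(T)\big]\le e^{-x},\qquad \beta_x(T)=\mathbb ET+\sigma(T)\sqrt{2x}+2s^+(T)\,x. \tag{1}$$
A closely related bound is due to Rohde and Dümbgen [12, Proposition 5]. Negative eigenvalues enter (1) only through the variance, so a concave form has a sub-Gaussian upper tail. Uniformity over finitely or countably many forms follows from a union bound.

Larger families are usually treated by chaining [8, 13] or by Hanson–Wright inequalities in Banach spaces [1], whose conjectured form is proved in the recent work [4]. These results involve the full operator norm of $A$ in place of $s^+$, and they take as input an expected supremum or an entropy in operator norm. For concave forms, the operator norm can turn a deviation of order $\sigma\sqrt x$ into one of order $\sigma x$. Oliveira [11] obtains a uniform bound with no such term for Gram matrices with independent rows.

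In this note we ask **what it costs to make (1) itself uniform over a given family**, each form keeping its own $\sigma$ and $s^+$. We have not found this question in the literature.

Let $\mathcal Q$ be any family of forms, evaluated at an observation $\mu+\varepsilon z$. Let $\kappa(x)$ be the infimum of the levels $x'\ge0$ such that, for every signal $\mu\in\mathbb R^p$ and noise level $\varepsilon>0$,
$$\mathbb P\big[\exists Q\in\mathcal Q:\ T(z)>\beta_{x'}(T),\ \text{where } T=Q(\mu+\varepsilon\,\cdot)\big]\le e^{-x}. \tag{2}$$
The answer depends only on the directions of the gradients. With $0/0=0$, define
$$W_y(h)=\sup_{Q\in\mathcal Q}\frac{\langle\nabla Q(y),h\rangle_+}{|\nabla Q(y)|},\qquad w=\sup_{y\in\mathbb R^p}\mathbb E\,W_y(z).$$
We call $w$ the *width* of $\mathcal Q$. A family of $N$ forms has $w^2\le2\log(N+1)$, and a linear space of dimension $m$ has $w^2\le\min(m,p)$. Below, $C$ and $c_0$ denote positive universal constants.

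**Lemma 1.** *Let $\mathcal Q$ be any family of forms, not all constant, with width $w$. Then*
$$\kappa(x)\le54\,(w^2+2x+1)\qquad\text{for all }x>0, \tag{3}$$
$$\kappa(x)\ge c_0\,(w^2+x)\qquad\text{for all }x\ge1. \tag{4}$$

Thus, up to constants, a family of quadratic forms is exactly as hard to control as the hardest of its linearizations. For linear spaces, we can also keep the coefficient of $x$ equal to one.

**Lemma 2.** *Let $\mathcal V$ be a linear space of forms of dimension $m\ge1$. For all $x\ge m$,*
$$\mathbb P\big[\exists T\in\mathcal V:\ T>\beta_x(T)\big]\le\Big(\frac{80x}{m}\Big)^{3m}e^{-x}. \tag{5}$$
*Consequently, for all $x>0$, with probability at least $1-e^{-x}$ every $T\in\mathcal V$ satisfies*
$$T\le\mathbb ET+\sqrt2\,\sigma(T)\big(\sqrt x+5\sqrt m\big)+2s^+(T)\big(\sqrt x+5\sqrt m\big)^2. \tag{6}$$

Since $\mathcal V=-\mathcal V$, both tails are covered. For $m$ independent linear forms, the left side of (5) is Scheffé's probability $\mathbb P[\chi^2_m>2x]$. Hence the order $\sqrt m$ in (6) is optimal, and $5$ cannot be replaced by a constant below $1/\sqrt2$. We do not know the best constant, nor whether $\kappa(x)\le(\sqrt x+Cw)^2$ for every family.

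Lemmas 1 and 2 are proved in the appendix. The next lemma makes Lemma 1 usable for nonlinear families, with no Lipschitz or compactness assumption and no dependence on $p$.

**Lemma 3.** *(i) If the coefficients of $Q_\theta$ are polynomials of degree at most $D\ge1$ in $\theta\in\mathbb R^m$, then the family $(Q_\theta)$ has $w^2\le Cm\log(2D)$.*

*(ii) Let $Z$ be a matrix with $m$ columns and jointly Gaussian entries, with arbitrary means and covariances. For all $x>0$, with probability at least $1-e^{-x}$,*
$$|Z\theta|^2\ \ge\ \mathbb E|Z\theta|^2-C\sqrt{(m+x)\operatorname{Var}\big(|Z\theta|^2\big)}\qquad\text{for all }\theta\in\mathbb R^m .$$

*Proof.* Fix $y$. The half-spaces $\{h:\langle\nabla Q_\theta(y),h\rangle>0\}$ are defined by one polynomial inequality of degree at most $D$ in $m$ parameters. Their VC dimension is therefore at most $v=Cm\log(2D)$ [6]. Such a class has at most $(C/\epsilon)^{Cv}$ members that are pairwise $\epsilon$-separated in $L^1(\gamma)$ [7].

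The $L^1(\gamma)$ distance between two such half-spaces with unit normals $n,n'$ is their angle divided by $\pi$, hence at least $|n-n'|/\pi$. The unit normals, together with $0$, thus have Euclidean covering numbers at most $(C/\epsilon)^{Cv}$. Dudley's entropy bound [5] gives
$$\mathbb EW_y(z)\le C\int_0^2\sqrt{v\log(C/\epsilon)}\,d\epsilon\le C\sqrt v,$$
which proves (i).

For (ii), write $Z$ as an affine function of $z$. The forms $-|Z\theta|^2$ have $s^+=0$ and coefficients of degree two in $\theta$. Apply (i) and (3). ∎

Part (ii) gives, for Gaussian matrices, a bound of Oliveira's type with no independence between rows.

Part (i) applies to multiple-kernel ridge estimators $\hat\mu_\lambda=K_\lambda(K_\lambda+I)^{-1}(\mu+\varepsilon z)$, where $K_\lambda=\sum_{j\le m}\lambda_jK_j$, $K_j\succeq0$ and $\lambda\in[0,\infty)^m$. Multiplying the loss $|\hat\mu_\lambda-\mu|^2$ by $\det(K_\lambda+I)^2$ leaves its normals unchanged and makes it a polynomial of degree at most $2p$ in $\lambda$. So (1) holds for all these losses at once, at level $C(m\log(2p)+x)$.

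## Appendix A: Proof of Lemma 1

We use the following smoothing inequality, proved among the technical details below. Here $g\sim\gamma$ is an independent vector.

**Lemma A.1.** *Consider a family of width $w$. For $\eta>0$, put*
$$L_y(h)=4\log\mathbb E_g\exp\big[W_{y+\eta g}(h)^2/4\big]\in[0,|h|^2].$$
*Then $\mathbb E\,e^{L_y(z)/4}\le\sqrt2\,e^{w^2/2}$ for every $y$. Moreover, for every positive multiple $T$ of a member of the family, with matrix $A$, and all $y,v,h\in\mathbb R^p$,*
$$\langle\nabla T(y+v),h\rangle\le\Big(|\nabla T(y+v)|^2+4\eta^2\|A\|_F^2\Big)^{1/2}\Big(\frac{2|v|^2}{\eta^2}+L_y(h)\Big)^{1/2}. \tag{A.1}$$

*Proof of (3).* The substitution $z\mapsto\mu+\varepsilon z$ preserves the width, so we take $\mu=0$ and $\varepsilon=1$.

Let $T$ be a positive multiple of a member of $\mathcal Q$, with $s^+(T)\le1/6$. Then $M=I-2A\succeq\frac23I$. Put
$$V(y)=M^{-1}\nabla T(y),\qquad \widetilde T(y)=T(y)+\tfrac12V(y)^TMV(y).$$
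The form $\widetilde T$ is the Moreau envelope $\sup_v\{T(y+v)-|v|^2/2\}$. Since $M+2A=I$,
$$\nabla\widetilde T(y)=V(y)=\nabla T\big(y+V(y)\big). \tag{A.2}$$
The lower bound on $M$ gives
$$\tfrac13|V|^2\le\widetilde T-T\le\tfrac34|\nabla T|^2. \tag{A.3}$$

Let $z'$ be an independent copy of $z$, and put $y=(z+z')/2$ and $h=(z-z')/\sqrt2$. Then $h\sim\gamma$ is independent of $y$. As $\widetilde T$ is quadratic,
$$\widetilde T(z)-\widetilde T(z')=\sqrt2\,\langle V(y),h\rangle .$$
Apply (A.1) with $\eta=3$ and $v=V(y)$, and use (A.2):
$$\begin{aligned}
\widetilde T(z)-\widetilde T(z')&\le\tfrac23\big(|V(y)|^2+36\|A\|_F^2\big)^{1/2}\big(|V(y)|^2+\tfrac92L_y(h)\big)^{1/2}\\
&\le\tfrac23|V(y)|^2+12\|A\|_F^2+\tfrac32L_y(h).
\end{aligned}$$
Because $V$ is affine, (A.3) gives
$$\tfrac23|V(y)|^2\le\tfrac13|V(z)|^2+\tfrac13|V(z')|^2\le(\widetilde T-T)(z)+(\widetilde T-T)(z').$$
When we substitute this, $\widetilde T(z)$ cancels. By (A.3) again,
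$$T(z)\le T(z')+\tfrac32|\nabla T(z')|^2+12\|A\|_F^2+\tfrac32L_y(h).$$

Now integrate in $z'$. Since $\mathbb E|\nabla T|^2=4\|A\|_F^2+|b|^2$, we obtain, for every $z$,
$$T(z)-\mathbb ET\le9\sigma^2(T)+\tfrac32\bar L(z),\qquad \bar L(z)=\mathbb E_{z'}L_y(h). \tag{A.4}$$
The variable $\bar L$ does not depend on $T$. Jensen's inequality, the independence of $y$ and $h$, and Lemma A.1 give $\mathbb Ee^{\bar L/4}\le\sqrt2e^{w^2/2}$. Hence, with probability at least $1-e^{-x}$,
$$\bar L\le\ell:=2w^2+4x+2 .$$

On this event, take any nonconstant $Q\in\mathcal Q$ and apply (A.4) to $T=\lambda Q$, where $1/\lambda=6s^+(Q)+\sigma(Q)\sqrt{6/\ell}$. We get
$$Q-\mathbb EQ\le9\lambda\sigma^2(Q)+\frac{3\ell}{2\lambda}\le\sigma(Q)\sqrt{54\ell}+9s^+(Q)\,\ell .$$
Thus $Q\le\beta_{27\ell}(Q)$. Constant forms satisfy this trivially, and (3) follows. ∎

*Proof of (4).* Suppose (2) holds for all $\mu,\varepsilon$, with $x\ge1$, and put $r=\sqrt{2x'}$. If $\nabla Q(\mu)\ne0$ and $T_\varepsilon=Q(\mu+\varepsilon\,\cdot)$, then
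$$\lim_{\varepsilon\to0}\frac{T_\varepsilon(z)-\beta_{x'}(T_\varepsilon)}{\varepsilon}=\langle\nabla Q(\mu),z\rangle-r|\nabla Q(\mu)| .$$
Every $z$ with $W_\mu(z)>r$ therefore belongs to the event in (2) for all small $\varepsilon$. By Fatou's lemma,
$$\mathbb P[W_\mu(z)>r]\le e^{-x}<\tfrac12\qquad\text{for all }\mu .$$

The function $W_\mu$ is 1-Lipschitz, so its variance is at most $1$. Cantelli's inequality gives $r\ge\mathbb EW_\mu-1$, and hence $r\ge w-1$.

Some gradient is nonzero, so also $\mathbb P[N(0,1)>r]\le e^{-x}$. For $x\ge1$ this forces $r\ge\sqrt x/C$. The two lower bounds on $r$ give (4). ∎

## Appendix B: Proof of Lemma 2

The proof of (1) in [3] establishes that
$$\log\mathbb Ee^{\lambda(T-\mathbb ET)}\le\frac{\lambda^2\sigma^2(T)}{2(1-2s^+(T)\lambda)},\qquad0<\lambda<\frac1{2s^+(T)} .$$
Combining this with the entropy inequality (G3), recalled at the end, and optimizing in $\lambda$ gives
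$$\mathrm{KL}(\nu\|\gamma)\le r\quad\Longrightarrow\quad\mathbb E_\nu T\le\beta_r(T)\ \text{ for every form }T. \tag{B.1}$$
For most $z$, we shall construct a single measure $\nu$ of small entropy such that $\mathbb E_\nu T$ is close to $T(z)$ for all $T\in\mathcal V$.

*Step 1: separating a few directions.* Take a Frobenius-orthonormal basis of the matrices occurring in $\mathcal V$, and complete it with zeros to a list $A_1,\dots,A_m$. The matrix of any $T\in\mathcal V$ is $A=\sum u_kA_k$, with $|u|=\|A\|_F$.

The matrix $S=\sum A_k^2$ has trace at most $m$. Its eigenvectors with eigenvalue greater than $1$ therefore span a space $F_0$ of dimension at most $m$. Let $\Pi$ be the projection onto $F_0^\perp$, and put $B_k=\Pi A_k\Pi$ and $B_u=\sum u_kB_k$. Since $\sum B_k^2\preceq\Pi S\Pi$,
$$\sum_kB_k^2\preceq I,\qquad\sum_k\|B_k\|_F^2\le m,\qquad\|B_u\|_F\le|u|\ \text{ for all }u\in\mathbb R^m. \tag{B.2}$$

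Put $X(z)=(z^TB_kz-\operatorname{tr}B_k)_{k\le m}$ and $\xi=z-\Pi z$. Then
$$T(z)=T(\xi)+\langle\nabla T(\xi),z-\xi\rangle+\langle u,X(z)\rangle+\operatorname{tr}B_u .$$
Let $F=F_0+\{\nabla T(\xi):T\in\mathcal V\}$. This subspace is determined by $\xi$ and has dimension at most $\dim F_0+m\le2m$. Let $\zeta$ be the projection of $z$ onto $F$. Note that $\zeta$ determines $\xi$, and hence $F$. Whenever $z'-z\in F^\perp$,
$$T(z)-T(z')=\langle u,X(z)-X(z')\rangle. \tag{B.3}$$

Given $\xi$, the vectors $\zeta-\xi$ and $z-\zeta$ are independent standard Gaussians in $F\cap F_0^\perp$ and $F^\perp$. In particular,
$$\mathbb Ee^{\lambda|\zeta|^2/2}\le(1-\lambda)^{-m},\qquad0\le\lambda<1. \tag{B.4}$$

*Step 2: discretizing $X$.* We use the following covering bound, also proved below.

**Lemma B.1.** *Under (B.2), for every $x\ge m$ there is a union $\mathcal R\subset\mathbb R^m$ of at most $2e^{2m}$ balls of radius $102x/\sqrt m$ such that $\mathbb P[X(z)\notin\mathcal R]\le e^{-x}$.*

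Put $\delta=\sqrt{m/x}\le1$. A ball of radius $r_1$ in $\mathbb R^m$ is covered by $(1+2r_1/r_2)^m$ balls of radius $r_2$. So $\mathcal R$ can be partitioned into $N$ Borel cells of diameter at most $\delta\sqrt m$, with
$$N\le2e^{2m}\big(409\,\delta^{-3}\big)^m .$$
Let $q_j(\zeta)$ be the conditional probability, given $\zeta$, that $X(z)$ lies in cell $j$. On $\{X(z)\in\mathcal R\}$, let $q$ be this probability for the cell containing $X(z)$. It is almost surely positive. Put
$$H=\tfrac12|\zeta|^2+\log(1/q).$$

*Step 3: the measure $\nu$.* Fix $z$ with $X(z)\in\mathcal R$ and $q>0$. Let $z'$ be $\zeta$ plus a standard Gaussian vector of $F^\perp$, conditioned on $X(z')$ lying in the same cell as $X(z)$. Let $\nu$ be the law of $z'+\sqrt\delta\,g_F$, where $g_F$ is an independent standard Gaussian vector of $F$. This is a product measure on $F\times F^\perp$, and
$$\mathrm{KL}(\nu\|\gamma)=H+\frac{\dim F}2\,(\delta-1-\log\delta)\le H+m\log(1/\delta).$$

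With $\Pi_F$ the projection onto $F$, we have $\mathbb E_\nu T=\mathbb ET(z')+\delta\operatorname{tr}(\Pi_FA)$ and $|\operatorname{tr}(\Pi_FA)|\le\sqrt{2m}\,\|A\|_F$. By (B.3), every $T\in\mathcal V$ satisfies
$$T(z)\le\mathbb E_\nu T+(1+\sqrt2)\,\delta\sqrt m\,\|A\|_F\le\mathbb E_\nu T+\frac{3m}{\sqrt{2x}}\,\sigma(T).$$

Suppose that $H\le x_0:=x-3m-m\log(1/\delta)$. Then $0\le\mathrm{KL}(\nu\|\gamma)\le x-3m$. Since $\sqrt{2x}-\sqrt{2x-6m}\ge3m/\sqrt{2x}$, (B.1) yields $T(z)\le\beta_x(T)$ for all $T\in\mathcal V$.

*Step 4: the tail of $H$.* Take $\lambda=1-\delta^2$. Then
$$\mathbb E\big[q^{-\lambda}\mathbf 1_{X\in\mathcal R}\,\big|\,\zeta\big]=\sum_jq_j^{1-\lambda}\le N .$$
Markov's inequality, (B.4) and $\delta^2x_0\le m$ give
$$\mathbb P[X\in\mathcal R,\ H>x_0]\le N\delta^{-2m}e^{-\lambda x_0}\le N\delta^{-3m}e^{4m}e^{-x}.$$
Adding $\mathbb P[X\notin\mathcal R]$, the probability in (5) is at most
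$$\big(1+2(409e^6)^m\delta^{-6m}\big)e^{-x}\le(1227e^6)^m(x/m)^{3m}e^{-x}.$$
As $1227e^6<80^3$, this proves (5).

Finally, let $x>0$ and $s=\sqrt{x/m}$. Apply (5) at level $m(s+5)^2$. The bound is at most $e^{-x}$ because $3\log80+6\log(s+5)\le25+10s$. This proves (6). ∎

### Technical details of the two proofs

The proof of Lemma A.1 uses the Gaussian perturbation and entropy argument of the PAC-Bayesian method [2, 11]. Here we perturb the point at which the gradient is taken, rather than the index of the form.

*Proof of Lemma A.1.* The function $(y,h)\mapsto W_y(h)$ is lower semicontinuous, hence measurable. It is 1-Lipschitz in $h$, and $a=\mathbb EW_y(z)\in[0,w]$. With an independent $t\sim N(0,1)$, (G1) gives
$$\mathbb Ee^{W_y(z)^2/4}=\mathbb Ee^{tW_y(z)/\sqrt2}\le\mathbb Ee^{ta/\sqrt2+t^2/4}=\sqrt2\,e^{a^2/2}.$$
The first assertion follows by Fubini's theorem.

Put $Y=y+v+\eta g$. Since $\nabla T$ is affine,
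$$\langle\nabla T(y+v),h\rangle=\mathbb E_g\langle\nabla T(Y),h\rangle\le\big(\mathbb E_g|\nabla T(Y)|^2\big)^{1/2}\big(\mathbb E_gW_Y(h)^2\big)^{1/2}.$$
The first expectation on the right equals $|\nabla T(y+v)|^2+4\eta^2\|A\|_F^2$. The law of $Y$ has entropy $|v|^2/(2\eta^2)$ relative to that of $y+\eta g$. So (G3) bounds the second expectation by $2|v|^2/\eta^2+L_y(h)$. ∎

The proof of Lemma B.1 begins with the Gaussian shift argument familiar from the dual Sudakov inequality, which Latała [9] used for chaoses.

*Proof of Lemma B.1.* Put $\pi(v,v')=(v^TB_kv')_{k\le m}$ and
$$\mathcal M=\{\pi(v,v'):|v|,|v'|\le\sqrt m\}.$$
Let $a=\pi(v,v')\in\mathcal M$, and let $g,g'\sim\gamma$ be independent. By (B.2),
$$\mathbb E|\pi(v+g,v'+g')-a|^2=\sum_k\big(|B_kv|^2+|B_kv'|^2+\|B_k\|_F^2\big)\le3m .$$
The set $D_a=\{(h,h'):|\pi(h,h')-a|\le\sqrt{12m}\}$ thus has probability at least $3/4$ under $\gamma\otimes\gamma$ shifted by $(v,v')$. The density of this shift has second moment $e^{|v|^2+|v'|^2}\le e^{2m}$. By Cauchy–Schwarz,
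$$(\gamma\otimes\gamma)(D_a)\ge\tfrac9{16}e^{-2m}.$$
Points more than $7\sqrt m$ apart have disjoint sets $D_a$. A maximal separated subset therefore gives a cover of $\mathcal M$ by at most $2e^{2m}$ balls of radius $7\sqrt m$.

Next apply Lemma A.1, with $y=0$ and $\eta=1$, to the linear space $\{z^TB_uz:u\in\mathbb R^m\}$, for which $w^2\le m$. It gives $\mathbb P[L_0>9m]\le\sqrt2e^{-7m/4}<1/4$. Also $\mathbb E|X|^2\le2m$. Hence
$$\Omega=\{z_0:\ L_0(z_0)\le9m,\ |X(z_0)|^2\le8m\}$$
has measure at least $1/2$. By (G2), with probability at least $1-e^{-x}$ we can write $z=z_0+v$, with $z_0\in\Omega$ and $|v|^2\le2x$.

For such a pair, (A.1), (B.2) and $x\ge m$ give
$$\langle B_uv,z_0\rangle\le\sqrt{13x}\,\big(|B_uv|^2+|u|^2\big)^{1/2}\qquad\text{for all }u\in\mathbb R^m .$$
The left side is a linear functional on the subspace $\{(B_uv,u)\}$ of $\mathbb R^p\times\mathbb R^m$. By the Riesz representation, there is $(d,f)$ with $|d|^2+|f|^2\le13x$ and $\pi(v,z_0)=\pi(v,d)+f$. Consequently
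$$X(z)=X(z_0)+2f+\pi(v,v+2d).$$
We have
$$|X(z_0)+2f|\le(\sqrt8+2\sqrt{13})\sqrt x\le\frac{11x}{\sqrt m},\qquad|v|\,|v+2d|\le(2+2\sqrt{26})\,x\le13x .$$
So $X(z)$ lies within $11x/\sqrt m$ of $(13x/m)\mathcal M$. Rescaling the cover of $\mathcal M$ and enlarging its balls gives the radius $(13\cdot7+11)x/\sqrt m=102x/\sqrt m$. ∎

### Gaussian concentration and entropy inequalities

We have used the following classical facts; see [5].

**(G1)** If $f$ is 1-Lipschitz on $\mathbb R^p$, then $\operatorname{Var}f(z)\le1$ and $\mathbb Ee^{\lambda f(z)}\le e^{\lambda\mathbb Ef(z)+\lambda^2/2}$ for all real $\lambda$.

**(G2)** If $\gamma(\Omega)\ge1/2$ and $r>0$, then $\mathbb P[\operatorname{dist}(z,\Omega)\ge r]\le e^{-r^2/2}$.

**(G3)** For probability measures $\nu,\nu_0$ and $f\in L^1(\nu)$, we have $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^f$.
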